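# MINIMAX DENSITY ESTIMATION FOR MONOTONE HOMOGENEOUS BLACK-BOX MODELS WITH WEIBULL INPUTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how accurately the density of $X=h(\mathbf Y)$ can be estimated from $n$ runs of a black-box model. The $d$ inputs are independent Weibull variables with a common shape, $h$ is nondecreasing and homogeneous of degree one, and the density lies in a fixed, sufficiently large Sobolev ball of integer order $s\ge1$. The likelihood ratio density estimator obtained by rescaling the inputs has a worst-case mean integrated square error of order $d/n$. For large $d$ and $n\le\binom d{\lfloor d/2\rfloor}$, we show that the best worst-case error over all adaptive randomized methods is of order
$$\min\{n^{-2s/(2s+1)},\ \sqrt d/n,\ d^{3/2}/(nk^2)\},$$
where $k$ is the least positive integer with $\binom dk\ge n$. For unbiased methods, the first term is absent. The lower bound uses explicit models built from minima, maxima, and weighted sums.

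## 1 INTRODUCTION

Suppose that a simulation program maps a random vector $\mathbf Y=(Y_1,\dots,Y_d)$ with a known distribution to an output $X=h(\mathbf Y)$, and that we can afford $n$ runs to estimate the density $f$ of $X$. A *kernel density estimator* (KDE) has a *mean integrated square error* (MISE) of $\mathcal O(n^{-4/5})$ when $f$ has two square-integrable derivatives (Tsybakov 2009). Knowledge of the model often permits unbiased estimators with a MISE of $\mathcal O(n^{-1})$. These include the *conditional density estimator* (CDE) (L'Ecuyer et al. 2022), generalized likelihood ratio estimators (Peng et al. 2020), and the *likelihood ratio density estimator* (LRDE) of Puchhammer and L'Ecuyer (2022), which extends a construction of Laub et al. (2019).

For an activity network whose durations are Weibull with shape $\alpha$, Puchhammer and L'Ecuyer (2022) use the change of variable $\mathbf y=x\mathbf z$ to obtain
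$$\hat f(x)=\mathbb I[h(\mathbf Y)\le x]\,\frac\alpha x\Big(d-\sum_{j=1}^dY_j^\alpha\Big).\tag{1}$$
This was the best estimator in their experiments, although it never looks inside the network. It only uses the fact that multiplying all durations by a constant multiplies the output by that constant. It therefore applies equally to shortest paths, maximum flows, system lifetimes, and projects with AND/OR precedence constraints. However, its score is a sum of $d$ independent terms, so its variance grows linearly with $d$. We ask how much of this growth could be removed by another change of variable, or by any other way of spending the runs.

We answer this up to constant factors for black-box monotone homogeneous models with Weibull inputs and a smooth output density, for large $d$ and $n\le\binom d{\lfloor d/2\rfloor}$. With two derivatives, the worst-case picture is as follows. No method improves on the order of the KDE error until $n$ reaches $d^{5/2}$, whereas (1) needs about $d^5$ runs to catch up with the KDE. Beyond $d^{5/2}$, the optimal MISE is of order $\sqrt d/n$, and a conditional version of (1) attains it. No use of importance sampling, surrogates, adaptivity, or randomized quasi-Monte Carlo (RQMC) improves this order until $n=\exp(\Theta(\sqrt d\ln d))$. After that point, a further gain is possible, and we determine its order too.

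The main contribution is the lower bound. The estimator for the middle range is a CDE based on directional simulation (Bjerager 1988), and we claim no novelty for that idea. Rates faster than $n^{-1}$ are known for a CDE combined with quasi-Monte Carlo (L'Ecuyer et al. 2022; Gilbert et al. 2023) and for surrogate models (Ditkowski et al. 2020), under smoothness conditions that our models need not satisfy. Classical lower bounds such as that of Boyd and Steele (1978) concern independent observations of $X$, so they do not cover methods that choose the inputs.

The closest lower bound that we know is due to Ron et al. (2011). They consider the total influence of a monotone Boolean function of $d$ bits, which can be interpreted as a lifetime density at one point. When it is of constant order, approximating it within a constant factor takes $\sqrt d$ Boolean queries, up to logarithmic factors. We borrow their idea of hiding a sharp threshold behind a random family of subsets of equal size. Such families also appear in lower bounds for approximating monotone functions (Blum et al. 1998; Kunsch 2019). Our problem differs in that the runs return real values, the whole density must be estimated to a vanishing error, and this density must remain smooth uniformly in $d$. Our bounds also have no logarithmic gap.

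Section 2 defines the problem, analyzes (1), and states the main theorem. Section 3 proves the lower bound, and Section 4 constructs the estimator needed for very large $n$. Section 5 returns to the activity network that motivated the question, and Section 6 concludes.

## 2 DENSITY ESTIMATION FOR HOMOGENEOUS MODELS

### 2.1 Setting

Fix $\alpha>0$, an interval $[a,b]$ with $0<a<b$, and an integer $s\ge1$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $(\alpha,s,a,b)$ and may change from line to line.

**Assumption 1** The inputs $Y_1,\dots,Y_d$ are independent, with cdf $1-\exp(-y^\alpha)$ for $y>0$. The function $h:(0,\infty)^d\to(0,\infty)$ satisfies

(A1) $h(x\mathbf y)=xh(\mathbf y)$ for all $x>0$;

(A2) $h$ is nondecreasing in each coordinate.

Let $\mathcal H_d$ be the set of these functions. Unequal Weibull scales can be absorbed into $h$. We call $h$ a *min-max-plus model* if it is obtained from $y_1,\dots,y_d$ by finitely many minima, maxima, sums, and multiplications by positive constants. Every such model is in $\mathcal H_d$.

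We write $F_h$ and $f_h$ for the cdf and density of $h(\mathbf Y)$, and put
$$\|g\|^2=\int_a^bg^2,\qquad \|g\|_{(s)}^2=\sum_{j=0}^s\int_{a/2}^{2b}(g^{(j)})^2,\qquad \mathcal H_d(L)=\{h\in\mathcal H_d:\|f_h\|_{(s)}\le L\}.$$
Fixing $L$ prevents the problem from becoming harder merely because the density becomes more peaked as $d$ grows.

An *$n$-run method* evaluates $h$ at no more than $n$ points and returns an estimate $\hat f$. Each point may depend on auxiliary random numbers and on all previous values. The method knows the input distribution and the class, but has no other information on $h$. Other computations are free. The best achievable worst-case MISE is
$$\mathcal R(n,d)=\inf_{n\text{-run methods}}\ \sup_{h\in\mathcal H_d(L)}\mathbb E\|\hat f-f_h\|^2.$$
We define $\mathcal R_{\rm u}(n,d)$ in the same way, with the infimum restricted to methods that are unbiased on $[a,b]$ for all $h\in\mathcal H_d(L)$. For these, the MISE equals the *integrated variance* (IV).

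### 2.2 The LRDE and its conditional version

Let $R=(d^{-1}\sum_jY_j^\alpha)^{1/\alpha}$. Since the $Y_j^\alpha$ are standard exponentials, $R$ is independent of the direction $\mathbf Y/R$, and $\ln R$ has density
$$q(v)=\frac{\alpha d^d}{\Gamma(d)}\exp\big(d(\alpha v-e^{\alpha v})\big).$$

**Lemma 1** We have $\sup q\le\alpha\sqrt d/2$, $\int(q')^2\le\alpha^3d^{3/2}/2$, and $\int|q^{(j)}|\le Cd^{j/2}$ for $0\le j\le s+1$.

*Proof.* Put $\zeta(v)=\sqrt d\,(1-e^{\alpha v})$. Then $q'=\alpha\sqrt d\,\zeta q$ and $\zeta'=-\alpha\sqrt d\,(1-d^{-1/2}\zeta)$. By induction, $q^{(j)}=(\alpha\sqrt d)^jP_j(\zeta,d^{-1/2})q$ for polynomials $P_j$ that do not depend on $d$. The variable $\zeta(\ln R)=d^{-1/2}\sum_j(1-Y_j^\alpha)$ has mean 0 and variance 1, and each of its moments is bounded uniformly in $d$. This gives the last claim, and also $\int(q')^2/q=\alpha^2d$. Hence $2\sup q\le\int|q'|\le\alpha\sqrt d$ and $\int(q')^2\le\alpha^2d\sup q$. □

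For any positive measurable $h$ satisfying (A1), the variable $G=\ln(h(\mathbf Y)/R)$ depends only on the direction. Thus $f_h$ exists, is infinitely differentiable on $(0,\infty)$, and is the expectation of the *radial CDE*
$$\hat f_{\rm rad}(x)=q(\ln x-G)/x.\tag{2}$$
One run gives (2) for all $x$. The score in (1) is $S=(q'/q)(\ln R)/x$, and integrating over $R$ shows that (2) is the conditional expectation of (1) given the direction.

Since $\mathbb E[S]=0$, the score can also serve as a control variate, as in Laub et al. (2019). This gives $\hat f_\theta(x)=(\mathbb I[X\le x]-\theta)S$, which is (1) when $\theta=0$.

**Proposition 1** Under Assumption 1, the IV of (2) for one run is at most $\alpha\sqrt d/(2a)$. For all $x>0$ and $\theta\in\mathbb R$,
$$\operatorname{Var}[\hat f_0(x)]\le\frac{\alpha^2d}{x^2},\qquad \operatorname{Var}[\hat f_\theta(x)]\ge\frac{\alpha^2d}{48x^2}\min\{F_h(x),1-F_h(x)\}^3-f_h(x)^2 .$$

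*Proof.* We have $\|\hat f_{\rm rad}\|^2\le a^{-1}\int q^2\le a^{-1}\sup q$ and $\mathbb E[S^2]=\alpha^2d/x^2$. These give the upper bounds. The standardized gamma variable $\zeta(\ln R)$ has density at most 1, directly for $d=1$ and by Stirling's inequality for $d\ge2$. Hence $\mathbb E[\zeta(\ln R)^2\,\mathbb I[E]]\ge\mathbb P[E]^3/12$ for every event $E$. Finally, $|\mathbb I[X\le x]-\theta|\ge1/2$ on at least one of the events $\{X\le x\}$ and $\{X>x\}$. □

With $n$ independent runs and large $d$, the LRDE therefore has an IV of order $d/n$ on all models in $\mathcal H_d(L)$ for which $[a,b]$ lies between two fixed percentiles. Such models exist when $L$ is large enough, for instance $h(\mathbf y)=y_1$. No choice of $\theta$ lowers this order.

For comparison, take a KDE with bandwidth $\omega=(a/2)n^{-1/(2s+1)}$ and a bounded kernel on $[-1,1]$ whose moments of orders $1,\dots,s-1$ vanish. Its IV is at most $C/(n\omega)$, and Taylor's formula bounds its integrated square bias by $CL^2\omega^{2s}$ (Tsybakov 2009, Section 1.2). Its MISE is thus $\mathcal O(n^{-2s/(2s+1)})$, uniformly in $d$.

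### 2.3 The best achievable MISE

For $1\le n\le\binom d{\lfloor d/2\rfloor}$, let $k=k(n,d)=\min\{j\ge1:\binom dj\ge n\}$.

**Theorem 1** There are $L_0$ and $d_0$, depending only on $(\alpha,s,a,b)$, such that under Assumption 1, for $L\ge L_0$, $d\ge d_0$, and $1\le n\le\binom d{\lfloor d/2\rfloor}$,
$$\mathcal R(n,d)\asymp\min\Big\{n^{-2s/(2s+1)},\ \frac{\sqrt d}n,\ \frac{d^{3/2}}{nk^2}\Big\},\qquad \mathcal R_{\rm u}(n,d)\asymp\min\Big\{\frac{\sqrt d}n,\ \frac{d^{3/2}}{nk^2}\Big\}.$$
Here $\asymp$ means that the ratio of the two sides lies between positive constants that depend only on $(\alpha,s,a,b,L)$. Both lower bounds remain valid if the supremum is restricted to min-max-plus models.

Table 1 displays the three ranges. Section 2.2 gives the upper bounds for the first two.

Table 1: Order of the minimax MISE under the conditions of Theorem 1.

| Number of runs | $\mathcal R(n,d)$ | Attained by |
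|---|---|---|
| $n\le d^{s+1/2}$ | $n^{-2s/(2s+1)}$ | KDE |
| $d^{s+1/2}<n\le\binom d{\lfloor\sqrt d\rfloor}$ | $\sqrt d/n$ | radial CDE |
| $\binom d{\lfloor\sqrt d\rfloor}<n\le\binom d{\lfloor d/2\rfloor}$ | $d^{3/2}/(nk^2)$ | radial CDE with a learned control variate |

## 3 THE LOWER BOUND

We construct a random model whose output, on many small regions of the input space, is a multiple of an average of almost all the inputs. This average has standard deviation of order $d^{-1/2}$, so each region adds a feature of that width to the density. The features average out to a smooth function, but one run reveals at most one of them.

Until the end of Proposition 2, we assume that $d$ is sufficiently large and that
$$d^{s+1/2}\le n\le\binom d{\lfloor d/2\rfloor}.\tag{3}$$
Rescaling $h$ and $[a,b]$ together changes our norms by constant factors only, so we may assume $(a+b)/2=3/2$. Fix $\varepsilon\in(0,1/8]$ such that $[3/2-2\varepsilon,3/2+2\varepsilon]\subseteq[a,b]$.

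### 3.1 A random min-max-plus model

Put $r=\lceil(s+3)/\alpha\rceil$, $m=d-r$, $\delta=d^{-1/2}$, and
$$\kappa=\min\{\max(k,\lceil\sqrt d\rceil),\lfloor m/2\rfloor\},\qquad M=\lceil2n\delta/\varepsilon\rceil .$$
Vandermonde's identity gives $n\le\binom dk=\sum_i\binom ri\binom m{k-i}\le2^r\binom m\kappa$. For large $d$, it follows that
$$1/\kappa\le\delta\qquad\text{and}\qquad d^s\le M\le3n\delta/\varepsilon\le\binom m\kappa.\tag{4}$$

Let $y_{(1)}\le\dots\le y_{(m)}$ be the ordered values of $y_1,\dots,y_m$, and let $\lambda=\frac18(m/(3\kappa))^{1/\alpha}$. Define
$$T=\frac{y_1+\dots+y_m}{m\,\mathbb E[Y_1]},\quad A=\lambda y_{(\kappa)},\quad V=\max_{m<j\le d}y_j,\quad B=A+V,\quad h_0=T+B.$$
We use the same letters for these functions evaluated at $\mathbf Y$. The cdf of $V$ is $(1-e^{-v^\alpha})^r$, and $\alpha r\ge s+3$. Its density $\gamma$, extended by zero, therefore has $s+1$ bounded continuous derivatives on $\mathbb R$. Moreover, $\gamma$ is bounded, it is positive on $(0,\infty)$, and $v\gamma(v)$ is bounded.

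For a subset $I\subset\{1,\dots,m\}$ of size $\kappa$ and $t\in[1/4,3/4]$, let
$$H_{I,t}=\min\Big\{T+V+\lambda\min_{j\le m,\,j\notin I}y_j,\ \ (1+1/\kappa)T+B,\ \ (1-t)T+2B,\ \ (1+t+\delta)T\Big\}.$$
An order statistic is a minimum of maxima, so $h_0$ and $H_{I,t}$ are min-max-plus models. Subtracting $h_0$ from each of the four terms shows that $H_{I,t}>h_0$ exactly on the cell
$$Q_{I,t}=\Big\{\mathbf y:\ \max_{j\in I}y_j<\min_{j\le m,\,j\notin I}y_j,\quad t<B/T<t+\delta\Big\}.$$
On this cell, $H_{I,t}=h_0+Z_t$, where
$$Z_t=\big(\min\{\Delta,\ B-tT,\ (t+\delta)T-B\}\big)^+,\qquad \Delta=\min\{\lambda(y_{(\kappa+1)}-y_{(\kappa)}),\ T/\kappa\}.$$

Choose $M$ disjoint families $\mathcal I_1,\dots,\mathcal I_M$, each consisting of $\lfloor\binom m\kappa/M\rfloor$ subsets of size $\kappa$. By (4), each contains the same fraction $p\in[1/(2M),1/M]$ of all these subsets. Fix an infinitely differentiable $\chi:\mathbb R\to[0,1/2]$ that vanishes outside $(1/4,3/4)$ and equals $1/2$ on $[3/8,5/8]$.

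Independently for $g=1,\dots,M$, shift the grid $\delta\mathbb Z$ by a uniform amount in $[0,\delta)$, and retain each point $t$ of the shifted grid independently with probability $\chi(t)$. Let $\Lambda_g$ be the set of retained points. Our random min-max-plus model is
$$h=\max\Big\{h_0,\ \max_{1\le g\le M}\ \max_{I\in\mathcal I_g}\ \max_{t\in\Lambda_g}H_{I,t}\Big\}.\tag{5}$$

The cells that occur in (5) are disjoint. The index set of the $\kappa$ smallest of $Y_1,\dots,Y_m$ is uniformly distributed and is independent of $(T,A,\Delta,V)$. Consequently, for each realization of the model,
$$f_h=f_{h_0}-p\sum_{g=1}^M\sum_{t\in\Lambda_g}w_t',\qquad\text{where }w_t(x)=\mathbb P[h_0\le x<h_0+Z_t].\tag{6}$$
Each $w_t=F_{h_0}-F_{h_0+Z_t}$ is smooth, because $h_0$ and $h_0+Z_t$ satisfy (A1).

### 3.2 The effect of one grid point

**Lemma 2** If $|t-1/2|\le\varepsilon$, then $\|w_t'\|^2\ge c/(\kappa^2\delta)$.

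*Proof.* We show that $w_t$ reaches a height of order $1/\kappa$ and then drops within a distance of order $\delta$.

We can write $Y_{(\kappa)}^\alpha=\sum_{i=0}^{\kappa-1}E_i/(m-i)$, where the $E_i$ are independent standard exponentials. This sum has mean in $[\kappa/m,2\kappa/m]$ and variance at most $4\kappa/m^2$. It thus lies in $[\kappa/(2m),3\kappa/m]$ with probability at least $1-16/\kappa$. The spacing $Y_{(\kappa+1)}^\alpha-Y_{(\kappa)}^\alpha$ is exponential with rate $m-\kappa$, so it exceeds $1/(8m)$ with probability at least $7/8$. When both events occur,
$$6^{-1/\alpha}/8\le A\le1/8,\qquad \lambda(Y_{(\kappa+1)}-Y_{(\kappa)})\ge A\big[(1+1/(24\kappa))^{1/\alpha}-1\big]\ge c/\kappa .$$
By Chebyshev's inequality, $|T-1|\le C\delta$ with probability at least $7/8$. All three events hold together with probability at least $1/2$.

Cover $[1-C\delta,1+C\delta]$ by a bounded number of intervals of length $\delta/10$. We obtain a number $\tau=1+\mathcal O(\delta)$ and a constant $c_1\in(0,1/20]$ such that, with $\eta=c_1/\kappa\le\delta/20$, the event
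$$\mathcal E=\{A\le1/8,\ \Delta\ge\eta,\ |T-\tau|\le\delta/20\}$$
has probability at least $c$.

Put $x_t=(1+t+\delta/2)\tau$. Suppose that $\mathcal E$ occurs and that $x_t-\eta<h_0\le x_t$. Then $B-tT=h_0-(1+t)T$ differs from $\delta\tau/2$ by at most $0.15\delta$. For large $d$, both $\tau$ and $T$ are in $[0.9,1.1]$. Hence $0.3\delta\le B-tT\le0.7\delta$ and $(t+\delta)T-B\ge0.2\delta$. This gives $Z_t\ge\eta$, so $h_0\le x_t<h_0+Z_t$.

Given values of $Y_1,\dots,Y_m$ in $\mathcal E$, the condition $x_t-\eta<h_0\le x_t$ asks that $V$ belong to an interval of length $\eta$ with right endpoint $t-A+\mathcal O(\delta)$. This interval lies in $[1/8,1]$, where $\gamma\ge c$. Therefore $w_t(x_t)\ge c_2/\kappa$ for a constant $c_2>0$.

On the other hand, since $\gamma$ is bounded,
$$\int w_t=\mathbb E[Z_t]\le\kappa^{-1}\mathbb E\big[T\,\mathbb I[tT<A+V<(t+\delta)T]\big]\le C\delta\,\mathbb E[T^2]/\kappa\le C\delta/\kappa .$$
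For a large enough constant $K$, the interval $[x_t,x_t+K\delta]$ thus contains a point where $w_t\le c_2/(2\kappa)$. This interval lies in $[a,b]$, because $x_t=1+t+\mathcal O(\delta)$. The Cauchy–Schwarz inequality gives $\|w_t'\|^2\ge c_2^2/(4K\kappa^2\delta)$. □

### 3.3 Smoothness of the resulting density

The individual features in (6) become sharper as $d$ grows. The random shifts and the smooth retention probability $\chi$ ensure that their sum remains smooth.

**Lemma 3** There is a constant $L_0$ such that the model (5) belongs to $\mathcal H_d(L_0)$ with probability at least $23/24$.

*Proof.* Let $W_g=\sum_{t\in\Lambda_g}w_t$ and $\bar W=\mathbb E[W_g]$. By (6),
$$f_h=f_{h_0}-pM\bar W'-p\sum_{g=1}^M(W_g'-\bar W').\tag{7}$$
By Markov's inequality, it suffices to bound the mean square of $\|\cdot\|_{(s)}$ for each of these three terms.

*The base density.* Since $f_{h_0}(x)=\mathbb E[\gamma(x-T-A)]$, we have $\|f_{h_0}\|_{(s)}\le C$. We will also need
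$$xf_{h_0}(x)\le\sup_v v\gamma(v)+\mathbb E[T+A]\sup\gamma\le C\qquad\text{for all }x>0.\tag{8}$$
Here $\mathbb E[A]\le C$ because $A^\alpha$ is at most the average of the $\kappa$ exponentials $E_i$ used in Lemma 2.

*The mean perturbation.* The uniform shift gives $\bar W(x)=\delta^{-1}\int\chi(t)w_t(x)\,\mathrm dt$. Condition on $Y_1,\dots,Y_m$, and replace the integration variables $(V,t)$ by $z=x-h_0$ and $u=B/T-t$. The Jacobian has absolute value 1, so
$$\bar W(x)=\mathbb E\left[\frac1\delta\int_0^\delta\int_0^{\min\{\Delta,\,uT,\,(\delta-u)T\}}\gamma(x-z-T-A)\,\chi\Big(\frac{x-z}T-1-u\Big)\,\mathrm dz\,\mathrm du\right].$$
As in the derivation of the LRDE, the integration domain no longer depends on $x$. On this domain, $z/T+u\le\delta\le1/4$, so the factor $\chi$ and its derivatives vanish unless $T\ge x/2$. For $x\ge a/2$, the integrand and its first $s+1$ derivatives in $x$ are therefore bounded by $C$. The inner interval has length at most $\delta T$. Differentiating under the integrals gives $\|\bar W'\|_{(s)}\le C$, and we know that $pM\le1$.

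*The fluctuations.* Fix $\Lambda_g$ and put $h_1=h_0+\sum_{t\in\Lambda_g}Z_t$. At most one summand is nonzero, and it is at most $T/\kappa\le\delta h_0$. The variables $G_i=\ln(h_i/R)$, $i=0,1$, depend only on the direction and satisfy $G_0\le G_1\le G_0+\delta$. We have
$$W_g(e^v)=\int q(v-u)\,\mathbb P[G_0\le u<G_1]\,\mathrm du.\tag{9}$$
By (8), the density of $\ln h_0=G_0+\ln R$ is bounded by $C$. By Chebyshev's inequality for $R^\alpha$, there is a constant $K$ with $\mathbb P[|\ln R|\le K\delta]\ge1/2$. Since $R$ is independent of $G_0$,
$$\mathbb P[G_0\le u<G_1]\le\mathbb P[u-\delta<G_0\le u]\le2\,\mathbb P\big[|\ln h_0-u|\le(K+1)\delta\big]\le C\delta .$$
Lemma 1 now bounds the $j$th derivative of (9) by $C\delta^{1-j}$ for $j\le s+1$. By the chain rule, $\|W_g'\|_{(s)}^2\le Cd^s$ for every realization of $\Lambda_g$. These bounds also justify exchanging derivatives and expectation in $\bar W=\mathbb E[W_g]$. The $W_g$ are independent, so (4) yields
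$$\mathbb E\Big\|p\sum_g(W_g'-\bar W')\Big\|_{(s)}^2\le Cp^2Md^s\le Cd^s/M\le C.\qquad\square$$

### 3.4 What $n$ runs can reveal

We now average over the random model, following the classical approach of Bakhvalov (1959).

**Proposition 2** If $d$ is sufficiently large and (3) holds, every $n$-run method has a MISE of at least $c\,d^{3/2}/(n\max\{d,k^2\})$ on some min-max-plus model in $\mathcal H_d(L_0)$.

*Proof.* Apply the method to (5). Call a pair $(g,t)$ *central* if $t$ is on the $g$th shifted grid and $|t-1/2|\le\varepsilon$. There are at least $M\varepsilon/\delta\ge2n$ central pairs. Condition on the method's random numbers, on the shifts, and on all noncentral retention decisions. The central decisions are then independent fair bits.

The sets $\bigcup_{I\in\mathcal I_g}Q_{I,t}$ are disjoint for distinct pairs $(g,t)$, and the bit of a pair affects $h$ only on its own set. Whenever the method evaluates $h$ in the set of a central pair, reveal that bit. The revealed bits determine all the values returned, and hence $\hat f$. Conditional also on these bits, at least $n$ central bits remain independent and fair. By (6), we can write
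$$\hat f-f_h=v_0+\sum_{i\ge1}\sigma_iv_i,$$
where $v_0$ is fixed, the $\sigma_i$ are independent uniform signs, and there are at least $n$ functions $v_i$, each of the form $pw_t'/2$ for a central $t$.

Let $\Xi=\|\hat f-f_h\|^2$, and let $\mu=\sum_{i\ge0}\|v_i\|^2$ be its conditional mean. Lemma 2 and (4) give
$$\mu\ge\frac{cn}{M^2\kappa^2\delta}\ge\frac{c_3d^{3/2}}{n\kappa^2}=:\mu_0$$
for a constant $c_3>0$. The conditional variance of $\Xi$ is $4\sum_{0\le i<j}\langle v_i,v_j\rangle^2\le2\mu^2$. By the Paley–Zygmund inequality, $\Xi\ge\mu/2$ with conditional probability at least $1/12$.

Removing the conditioning and using Lemma 3, we find that the events $\Xi\ge\mu_0/2$ and $h\in\mathcal H_d(L_0)$ occur together with probability at least $1/24$. Some realization of (5) in $\mathcal H_d(L_0)$ therefore has a MISE of at least $\mu_0/48$. Finally, $\kappa^2\le4\max\{d,k^2\}$. □

*Proof of the lower bounds in Theorem 1.* Choose $d_0$ so that for all $d\ge d_0$, Proposition 2 applies, $s+1\le\sqrt d$, and $\binom d{s+1}\ge2d^{s+1/2}$. Proposition 2 gives both bounds when $n\ge d^{s+1/2}$. In particular, it gives $c\sqrt d/n$ when $d^{s+1/2}\le n\le2d^{s+1/2}$, since then $k\le s+1$.

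Now let $n<d^{s+1/2}$. Put $d'=\max\{d_0,\lceil n^{2/(2s+1)}\rceil\}\le d$ and $n'=\lceil(d')^{s+1/2}\rceil\ge n$. A model with $d'$ inputs is also a model with $d$ inputs, and an $n$-run method is also an $n'$-run method. Thus the worst-case MISE is at least
$$c\sqrt{d'}/n'\ge c\,(d')^{-s}\ge c\,n^{-2s/(2s+1)}.$$
If the method is unbiased, average $\nu=\lceil d^{s+1/2}/n\rceil$ independent copies of it. This divides its MISE by $\nu$ and gives a $\nu n$-run method, with $d^{s+1/2}\le\nu n\le2d^{s+1/2}$. The original worst-case MISE is therefore at least $\nu\cdot c\sqrt d/(\nu n)=c\sqrt d/n$. All the models used here are min-max-plus models. □

## 4 AN ESTIMATOR FOR VERY LARGE BUDGETS

It remains to attain $d^{3/2}/(nk^2)$ without bias when $k>\sqrt d$. We spend half of the runs on approximating $G$ and use the approximation as a control variate. This is where the upper bounds use monotonicity.

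Write $\boldsymbol\xi=(\ln Y_1,\dots,\ln Y_d)$. By (A1) and (A2), both $\ln h$ and $\ln R$ are 1-Lipschitz functions of $\boldsymbol\xi$ for the maximum norm. Austin (2016) showed, on certain product spaces, that such functions are close to functions of few coordinates. We use the same starting point, namely that $\sum_j|\partial_ju|\le1$ almost everywhere for such a function $u$. We combine it with estimation of low-order coefficients, as done for monotone functions by Bshouty and Tamon (1996) and Kunsch (2019).

### 4.1 A finite-dimensional reduction

Let $\mathcal L$ be the set of functions $u:\mathbb R^d\to[-1,1]$ that are 1-Lipschitz for the maximum norm, and put $\|u\|_2^2=\mathbb E[u(\boldsymbol\xi)^2]$.

**Lemma 4** For each integer $1\le D\le d$, there is an orthogonal projection $P$ of rank at most $(ed/D)^{22D}$ such that
$$\|u\|_2^2\le4\|Pu\|_2^2+(1+9/\alpha^2)D^{-2}\qquad\text{for all }u\in\mathcal L.$$

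*Proof.* The variables $U_j=1-\exp(-e^{\alpha\xi_j})$ are independent uniforms, and $\mathrm dU_j/\mathrm d\xi_j\ge\alpha U_j(1-U_j)$. Put $\beta=4\lceil d/D\rceil$. For $\ell\ge0$, partition $(0,1)$ into $\beta^{2\ell}$ equal intervals. Let $\Pi_{j,\ell}$ average a function over the interval that contains $U_j$, with the other coordinates fixed, and put $\Pi_{j,-1}=0$. The components
$$u_{\boldsymbol\ell}=\prod_{j=1}^d(\Pi_{j,\ell_j}-\Pi_{j,\ell_j-1})u,\qquad\boldsymbol\ell\in\{0,1,\dots\}^d,$$
form an orthogonal decomposition of $u$. Let $P$ keep those with $|\boldsymbol\ell|=\sum_j\ell_j\le4D$. Its rank is at most
$$\binom{d+4D}{4D}\beta^{8D}\le\Big(\frac{5ed}{4D}\Big)^{4D}\Big(\frac{8d}D\Big)^{8D}\le(ed/D)^{22D}.$$

Fix all coordinates except the $j$th, and regard $u$ as a function of $t=U_j$ on an interval $(t_0,t_1)$, with average $\bar u$ there. Let $\phi=u|u|$. Since $(u(t)-u(t'))^2\le2|\phi(t)-\phi(t')|$,
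$$\begin{aligned}\int_{t_0}^{t_1}(u-\bar u)^2\,\mathrm dt&\le\frac1{t_1-t_0}\iint|\phi(t)-\phi(t')|\,\mathrm dt\,\mathrm dt'\le2\int_{t_0}^{t_1}\frac{(t-t_0)(t_1-t)}{t_1-t_0}|\phi'(t)|\,\mathrm dt\\&\le\frac4\alpha\int_{t_0}^{t_1}\frac{(t-t_0)(t_1-t)}{(t_1-t_0)\,t(1-t)}\,|u|\,|\partial_ju|\,\mathrm dt,\end{aligned}$$
where $\partial_j$ is the derivative with respect to $\xi_j$.

For $\ell=0$, the fraction in the last integrand equals 1. For $\ell\ge1$, it is at most $\beta^{-\ell}$ on each partition interval inside $[\beta^{-\ell},1-\beta^{-\ell}]$. The other intervals lie outside this range, and on them we use $\int(u-\bar u)^2\le\int u^2$. Summing over $j$ and $\ell$, with $\sum_j|\partial_ju|\le1$ and $\sum_\ell\beta^{-\ell}\le4/3$, gives
$$\sum_{\boldsymbol\ell}|\boldsymbol\ell|\,\|u_{\boldsymbol\ell}\|_2^2=\sum_{j=1}^d\sum_{\ell\ge0}\|u-\Pi_{j,\ell}u\|_2^2\le\frac6\alpha\|u\|_2+\mathbb E[u^2J],\tag{10}$$
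where $J=\sum_jJ_j$ and $J_j$ counts the integers $\ell\ge1$ with $\min(U_j,1-U_j)<\beta^{-\ell}$.

We have $\mathbb E[2^{J_j}]=1+\sum_{\ell\ge1}(2/\beta)^\ell\le1+4/\beta$, so $\mathbb E[2^J]\le e^D$. It follows that
$$\mathbb E[(J-2D)^+]\le\mathbb E[2^{J-2D}]\le(e/4)^D\le1/D.$$
Since $|u|\le1$, this gives $\mathbb E[u^2J]\le2D\|u\|_2^2+1/D$. Also, $(6/\alpha)\|u\|_2\le D\|u\|_2^2+9/(\alpha^2D)$. The left side of (10) is at least $4D(\|u\|_2^2-\|Pu\|_2^2)$. Rearranging proves the lemma. □

### 4.2 A learned control variate

**Proposition 3** Suppose that $d$ is sufficiently large, $n\le\binom d{\lfloor d/2\rfloor}$, and $k>\sqrt d$. There is an $n$-run method that, for every $h\in\mathcal H_d$, is unbiased and has an IV of at most $Cd^{3/2}/(nk^2)$.

*Proof.* Put $j=k-1\le d/2$ and $D=\lfloor j/1000\rfloor$, so that $D\ge ck$. From $n>\binom dj\ge(d/j)^j$, we get $\ln n\ge0.4\,j\ln(ed/j)$. Since $t\ln(ed/t)$ increases on $(0,d]$,
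$$D\ln(ed/D)\le0.008\,j\ln(ed/j)\le0.02\ln n.$$
The rank $N$ of the projection in Lemma 4 thus satisfies $D^2N\le(ed/D)^{24D}\le\sqrt n\le n_1$, where $n_1=\lfloor n/2\rfloor$.

Let $K=2+\max(|\ln a|,|\ln b|)$, and let $\bar G$ be $G$ clipped to $[-K,K]$. Since $G$ is 2-Lipschitz in $\boldsymbol\xi$, the function $u=\bar G/K$ belongs to $\mathcal L$. Use $n_1$ independent runs to estimate, by sample means, the coefficients of $Pu$ in an orthonormal basis of the range of $P$. Each estimate has variance at most $1/n_1$, so the resulting function $\tilde u$ satisfies $\mathbb E\|\tilde u-Pu\|_2^2\le N/n_1\le D^{-2}$.

Fix a sequence in $\mathcal L$ that is dense in $\mathcal L$ for $\|\cdot\|_2$. Let $\hat u$ be its first member for which $\|P\hat u-\tilde u\|_2$ is within $1/D$ of the infimum over $\mathcal L$. Then $\|P(\hat u-u)\|_2\le2\|\tilde u-Pu\|_2+1/D$. Applying Lemma 4 to $(\hat u-u)/2$ shows that $\hat G=K\hat u$ satisfies
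$$\mathbb E\|\hat G-\bar G\|_2^2\le C/D^2\le C/k^2.\tag{11}$$

With $n_2=n-n_1$ new independent inputs $\boldsymbol\xi^{(i)}$, return
$$\hat f(x)=\frac1x\,\mathbb E\big[q(\ln x-\hat G(\boldsymbol\xi))\mid\hat G\big]+\frac1{xn_2}\sum_{i=1}^{n_2}\Big[q\big(\ln x-G(\boldsymbol\xi^{(i)})\big)-q\big(\ln x-\hat G(\boldsymbol\xi^{(i)})\big)\Big].$$
In the first term, $\boldsymbol\xi$ is independent of $\hat G$, and no run is needed. Conditional on $\hat G$, this estimator is unbiased. Whenever $G\ne\bar G$, both are at distance at least 2 from $[\ln a,\ln b]$. Inserting $\bar G$ between $G$ and $\hat G$ therefore gives
$$\mathrm{IV}\le\frac2{an_2}\left(\mathbb E\|\hat G-\bar G\|_2^2\int(q')^2+2\int_{|v|\ge2}q(v)^2\,\mathrm dv\right).$$
By (11) and Lemma 1, the first term in parentheses is at most $Cd^{3/2}/k^2$. The second is at most $2\,\mathbb P[|\ln R|\ge2]\sup q\le Cd^{-1/2}$, by Chebyshev's inequality. Since $k\le d$, it is also at most $Cd^{3/2}/k^2$. □

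This completes the proof of Theorem 1. The method of Proposition 3 requires a very large amount of auxiliary computation. Its purpose is to show that the lower bound is sharp in the number of runs.

## 5 EXAMPLE: THE ELEVEN-LINK ACTIVITY NETWORK

Theorem 1 concerns large $d$, but the radial CDE already helps on the network of Puchhammer and L'Ecuyer (2022). Take exponential durations, so $\alpha=1$. Since $\mathbb E[1/X]=\mathbb E[e^{-G}]\int q(v)e^{-v}\,\mathrm dv$, two gamma integrals give, for $d\ge2$,
$$\int_0^\infty\mathbb E[\hat f_{\rm rad}(x)^2]\,\mathrm dx=\mathbb E[e^{-G}]\int q(v)^2e^{-v}\,\mathrm dv=\frac{(2d-2)!}{2^{2d-1}(d-1)!\,(d-2)!}\,\mathbb E[1/X].$$
For $d=11$, the coefficient is less than $0.881$. The network has a path with four links, so $X$ is at least a sum of four standard exponentials and $\mathbb E[1/X]\le1/3$. With $n=10^6$, the IV of the radial CDE over the entire half-line is thus at most $2.94\times10^{-7}$. The estimate reported for (1), over the central 95% interval only, is $9.08\times10^{-7}$. Both estimators use one longest-path computation per run.

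## 6 CONCLUSION

We determined the order of the minimax MISE for black-box monotone homogeneous models with Weibull inputs and a density in a sufficiently large Sobolev ball, for large $d$ and up to $\binom d{\lfloor d/2\rfloor}$ runs. Among unbiased methods with at most $\binom d{\lfloor\sqrt d\rfloor}$ runs, the factor $d$ in the variance of the scaling LRDE can be reduced to $\sqrt d$ and no further. Allowing bias improves the order only below $d^{s+1/2}$ runs.

These are worst-case statements about methods that learn $h$ by running it. The models in (5) use both minima and maxima, reuse their inputs, and have very long formulas. The lower bound therefore does not apply to the subclass of pure longest-path networks, or to methods that exploit a known graph, such as estimators based on a cut. Other input distributions and larger budgets are also outside the scope of the theorem.

## REFERENCES

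Austin, T. 2016. "On the Failure of Concentration for the $\ell_\infty$-Ball". *Israel Journal of Mathematics* 211:221–238.

Bakhvalov, N. S. 1959. "On the Approximate Calculation of Multiple Integrals" (in Russian). *Vestnik Moskovskogo Universiteta* 4:3–18.

Bjerager, P. 1988. "Probability Integration by Directional Simulation". *Journal of Engineering Mechanics* 114(8):1285–1302.

Blum, A., C. Burch, and J. Langford. 1998. "On Learning Monotone Boolean Functions". In *Proceedings of the 39th Annual Symposium on Foundations of Computer Science*, 408–415.

Boyd, D. W., and J. M. Steele. 1978. "Lower Bounds for Nonparametric Density Estimation Rates". *Annals of Statistics* 6(4):932–934.

Bshouty, N. H., and C. Tamon. 1996. "On the Fourier Spectrum of Monotone Functions". *Journal of the ACM* 43(4):747–770.

Ditkowski, A., G. Fibich, and A. Sagiv. 2020. "Density Estimation in Uncertainty Propagation Problems Using a Surrogate Model". *SIAM/ASA Journal on Uncertainty Quantification* 8(1):261–300.

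Gilbert, A. D., F. Y. Kuo, and I. H. Sloan. 2023. "Analysis of Preintegration Followed by Quasi-Monte Carlo Integration for Distribution Functions and Densities". *SIAM Journal on Numerical Analysis* 61(1):135–166.

Kunsch, R. J. 2019. "The Difficulty of Monte Carlo Approximation of Multivariate Monotone Functions". *Journal of Approximation Theory* 241:33–56.

Laub, P. J., R. Salomone, and Z. I. Botev. 2019. "Monte Carlo Estimation of the Density of the Sum of Dependent Random Variables". *Mathematics and Computers in Simulation* 161:23–31.

L'Ecuyer, P., F. Puchhammer, and A. Ben Abdellah. 2022. "Monte Carlo and Quasi-Monte Carlo Density Estimation via Conditioning". *INFORMS Journal on Computing* 34(3):1729–1748.

Peng, Y., M. C. Fu, B. Heidergott, and H. Lam. 2020. "Maximum Likelihood Estimation by Monte Carlo Simulation: Toward Data-Driven Stochastic Modeling". *Operations Research* 68(6):1896–1912.

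Puchhammer, F., and P. L'Ecuyer. 2022. "Likelihood Ratio Density Estimation for Simulation Models". In *Proceedings of the 2022 Winter Simulation Conference*, edited by B. Feng et al. Piscataway, New Jersey: IEEE.

Ron, D., R. Rubinfeld, M. Safra, and O. Weinstein. 2011. "Approximating the Influence of a Monotone Boolean Function in $O(\sqrt n)$ Query Complexity". arXiv:1101.5345.

Tsybakov, A. B. 2009. *Introduction to Nonparametric Estimation*. New York: Springer.
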